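\documentclass[a4paper,11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Nb}{\mathcal{N}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Ber}{\mathrm{Ber}}
\newcommand{\Lin}{\mathrm{Lin}}
\newcommand{\EXP}{\mathsf{Exp4}}
\newcommand{\Riid}{R^{\mathrm{iid}}}
\newcommand{\Robl}{R^{\mathrm{obl}}}
\newcommand{\Rad}{R^{\mathrm{ad}}}

\begin{document}
\title{Tight Regret Bounds for Multi-armed Bandits\\ with Infinitely Many Experts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

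\begin{abstract}
We determine the worst-case minimax regret of multi-armed bandits with expert advice when the experts form a class of Littlestone dimension $d\ge 3$. With $K$ arms and $T\ge Kd$ rounds, it is $\Theta\big(\min\{T,\sqrt{KdT\log(T/d)}\}\big)$ for general losses, and $\Theta\big(\sqrt{KdT\log_K(T/d)}\big)$ for classification with $K\ge3$ labels against an oblivious adversary. The lower bounds hold for i.i.d.\ data. They refute the conjecture of Daniely and Helbertal (2013) that the regret is $O(\sqrt{KdT})$: the logarithm of the horizon, which can be removed under full information, is necessary under bandit feedback, even for two arms and halfspaces. For general losses and adaptive adversaries we find the rate in $T$ of every class with at least two experts. It is $\sqrt T$ for finite classes, $\sqrt{T\log T}$ for infinite classes of finite Littlestone dimension, and $T$ for all others.
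\end{abstract}

\section{Introduction}
We study the \emph{multi-armed bandit with expert advice} problem (BwE) of \cite{auer} when the experts come from a fixed, possibly infinite, class. There are $K\ge2$ arms $0,1,\dots,K-1$, a set $\X$ of contexts, and a known class $\Pi$ of experts, each of which maps contexts to arms. In round $t\in[T]$ the adversary picks a context $x_t$ and a loss vector $\ell_t\in[0,1]^K$. The learner sees $x_t$, pulls an arm $I_t$, possibly at random, and then sees $\ell_t(I_t)$ only. Its expected regret is
\[
\E\Big[\sum_{t=1}^T\ell_t(I_t)-\min_{\pi\in\Pi}\sum_{t=1}^T\ell_t(\pi(x_t))\Big].
\]
A \emph{stochastic} adversary draws the pairs $(x_t,\ell_t)$ i.i.d., an \emph{oblivious} adversary fixes them in advance, and an \emph{adaptive} adversary may use $I_1,\dots,I_{t-1}$. We write $\Riid_T(\Pi)\le\Robl_T(\Pi)\le\Rad_T(\Pi)$ for the minimax regrets. Besides these \emph{general} losses, we consider three standard variants.
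\begin{itemize}
\item In \emph{classification}, one arm $y_t$, the label, has loss $0$, and all other arms have loss $1$.
\item \emph{Apple tasting} \cite{apple} is classification with $K=2$ in which pulling arm $0$ reveals nothing.
\item In the \emph{realizable} variant, the losses are in $\{0,1\}$ and some expert has total loss $0$. As in \cite{dh}, several arms may have loss $0$ in the same round.
\end{itemize}

The size of a class is measured by its \emph{Littlestone dimension} \cite{littlestone,dsbs}. This is the largest depth of a complete binary tree, with contexts at the internal nodes and distinct arms on sibling edges, in which every branch agrees with some expert. Equivalently, it is the optimal mistake bound of a deterministic learner that predicts $\pi(x_t)$ for an unknown $\pi\in\Pi$ and is told $\pi(x_t)$ after each prediction.

\subsection{Previous results}
For $N$ experts, the algorithm $\EXP$ has regret $O(\sqrt{KT\log N})$ \cite{auer}, and Kale \cite{kale} improved this to $O(\sqrt{KT\log(N/K)})$ for $N\ge2K$. Both bounds concern the pseudo-regret, in which the comparator is fixed in advance. Seldin and Lugosi \cite{sl} proved a lower bound of order $\sqrt{KT\log_KN}$ and conjectured that it is tight. Chase, Ito and Mehalel \cite{cim}, building on \cite{chz,ito}, showed with an adaptive adversary that Kale's bound is the correct one.

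Now let $\Pi$ have Littlestone dimension $d$. Under full information, a finite cover of the class gives regret $O(\sqrt{dT\log T})$ for binary classification \cite{bps}. Alon et al.\ \cite{alon} removed the logarithm by chaining, and Ashkezari and Ben-David \cite{ab} recently obtained the optimal rate $\Theta(\sqrt{dT})$ for any number of labels.

Under bandit feedback, Daniely and Helbertal \cite{dh} ran $\EXP$ on the cover and obtained $O(\sqrt{KdT\log(KT)})$; see \cite{rrsmt} for unbounded label sets. For the realizable variant they proved a mistake bound of $O(Kd\log K)$. Their lower bounds were $\Omega(\sqrt{KdT})$ and $\Omega(Kd)$, and they conjectured that both lower bounds are tight. Filmus et al.\ \cite{fhmm} proved the bound $O(Kd)$ for randomized learners when exactly one arm is correct in each round, while deterministic learners can be forced to make $\Omega(Kd\log K)$ mistakes \cite{long,geneson}. For classification without realizability, Erez et al.\ \cite{erez} showed that large classes can force regret $\tilde\Omega(\sqrt{KT})$.

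The same gap appears in two neighboring problems. The regret of apple tasting is between $\Omega(\sqrt{dT})$ and $O(\sqrt{dT\log T})$ \cite{rsrt}. For two arms, i.i.d.\ data and VC dimension $d$, the bound of Beygelzimer et al.\ \cite{bllrs} is $O(\sqrt{dT\log(T/d)})$, whereas the full-information rate is $\Theta(\sqrt{dT})$.

\subsection{Our contribution}
We close these gaps for every $d\ge3$. Table~\ref{tab} summarizes the bounds.
\begin{enumerate}
\item For general losses and for apple tasting, the logarithm is necessary, already for i.i.d.\ data (Theorem~\ref{thm:main}). In particular, there is a fixed two-arm class with regret $\Theta(\sqrt T)$ under full information and $\Theta(\sqrt{T\log T})$ under bandit feedback. The lower bound also holds for linear experts in dimension $d\ge15$ (Theorem~\ref{thm:linear}).
\item For classification we improve both the upper and the lower bound (Theorem~\ref{thm:main}). On the way we show that $N$ experts admit regret $4\sqrt{KT\log_KN}$. So the rate conjectured by Seldin and Lugosi, which fails for general losses, is attained in classification.
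\item The realizable mistake bound is $\Theta(Kd\log K)$, even for randomized learners (Theorem~\ref{thm:real}). Thus both conjectures of \cite{dh} are false in the model in which they were posed.
\item For general losses and adaptive adversaries, the logarithm is necessary for \emph{every} infinite class. This yields the rate in $T$ of all classes (Theorem~\ref{thm:tri}).
\end{enumerate}
Apart from the one for classification, the upper bounds follow from known arguments.

\begin{table}[t]
\centering
\begin{tabular}{lll}
\toprule
Setup & Reference & Bound\\
\midrule
General & \cite{dh} & $\Omega(\sqrt{KdT})$, \ $O(\sqrt{KdT\log(KT)})$\\
General & \textbf{This work} & $\Theta(\sqrt{KdT\log(T/d)})$\\
\midrule
Classification & \cite{erez,dh} & $\tilde\Omega(\sqrt{KT})$, \ $O(\sqrt{KdT\log(KT)})$\\
Classification & \textbf{This work} & $\Theta(\sqrt{KdT\log_K(T/d)})$\\
\midrule
Apple tasting & \cite{rsrt} & $\Omega(\sqrt{dT})$, \ $O(\sqrt{dT\log T})$\\
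Apple tasting & \textbf{This work} & $\Theta(\sqrt{dT\log(T/d)})$\\
\midrule
Realizable & \cite{dh} & $\Omega(Kd)$, \ $O(Kd\log K)$\\
Realizable & \textbf{This work} & $\Theta(Kd\log K)$\\
\bottomrule
\end{tabular}
\caption{Regret of randomized learners against an oblivious adversary, for the worst class of Littlestone dimension $d\ge3$, when $T\ge Kd\log_2K$. In the classification rows $K\ge3$.}
\label{tab}
\end{table}

\subsection{Proof sketch}
The idea is to turn the factor $\log K$ that separates \cite{cim} from \cite{sl} into a factor $\log T$. We describe the case of two arms. Suppose that each expert advises arm $1$ on a $1/k$ fraction of the contexts, and that arm $0$ gives no information. Then $T$ rounds resemble $T/k$ rounds of a game with $k$ arms. The planes in the space $\F_k^3$ over a finite field give such a class, with $N=k^3$ experts and Littlestone dimension at most $3$. For this game the formula of \cite{sl} suggests regret $\sqrt T$, while that of \cite{cim} suggests $\sqrt{T\log k}$. Moreover, $k$ can be almost $\sqrt T$.

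\subsubsection{Step 1: The first hits come at the chance rate}
One random expert is special, and the arm that it advises is better by a constant. A \emph{hit} is a pull of arm $1$ in a round where the special expert advises it. A blind pull is a hit with probability $1/k$. We show that no learner does much better until it has made $h\approx\log k$ hits. For each context, we track the likelihood of the experts that advise arm $1$ on it, and we stop updating an expert after $h$ hits. This is a martingale. Its quadratic variation is tiny, because two contexts share few experts.

\subsubsection{Step 2: From hits to regret}
The learner either pays for about $kh$ pulls of arm $1$, or misses most of the $T/k$ rounds in which arm $1$ is better. Independent copies of the instance give the dependence on $d$.

\subsubsection{Step 3: Upper bounds}
In classification, a correct guess of an unlikely label carries about $\log K$ bits. This lowers $h$ to about $\log_Kk$. We match the loss by running $\EXP$ with a learning rate that is larger than the usual one by a factor of order $\log K$.

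\subsubsection{Step 4: Choosing the parameters}
Taking $k\approx\sqrt{T/\log T}$ balances the two costs of Step 2 at $\sqrt{T\log T}$.

\subsubsection{Step 5: All classes}
By Ramsey's theorem, an infinite class of finite Littlestone dimension contains infinitely many singletons. An adaptive adversary makes many of them special, and withdraws the advantage of each one that the learner examines.

\subsection{Key differences from the proof of \cite{cim}}
\begin{enumerate}
\item The experts of \cite{cim} form a class of Littlestone dimension $d=\Theta(\log(N/K))$. Their bound therefore reads $\Omega(\sqrt{KdT})$, in agreement with the conjecture of \cite{dh}. We need a class in which all of $\log N$ contributes to the regret although $\log N$ is much larger than $d$.
\item In \cite{cim}, the adversary adapts the advice so that the learner gains nothing by waiting for a favorable round. Here the data are i.i.d., and the learner may skip almost all rounds. We show instead that favorable rounds almost never occur.
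\item We count hits directly, without a reduction to an identification problem.
\end{enumerate}
Some ingredients come from other work. Experts that rarely leave an uninformative default arm appear in the lower bounds of \cite{frsx,erez}, which do not resolve logarithmic factors. Linear functions over a finite field were used against deterministic learners in \cite{long,geneson}, and the gap between $d$ and $\log N$ is the one behind the lower bound for $\varepsilon$-nets in \cite{kpw}. Truncating a likelihood ratio is a standard device in detection problems. A factor $\sqrt{\log T}$ is also known to be necessary for linear losses with non-i.i.d.\ contexts \cite{lwz}, where it arises from a sequence of scales. Our instances have a single scale and a constant gap.

\subsection{Organization}
Section~\ref{sec:0} defines the hard instances, Sections~\ref{sec:1}--\ref{sec:5} carry out the five steps, and Section~\ref{sec:future} lists the cases that remain open. Hidden constants are absolute unless we say otherwise. We have not optimized them.

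\section{The hard instances (Step 0)}\label{sec:0}
An \emph{instance} is a pair $(\D,\mu)$, where $\D$ is a distribution over contexts and $\mu$ is a distribution over experts. The adversary draws a special expert $\pi^\star\sim\mu$ once. In each round it independently draws $x_t\sim\D$, and then draws $\ell_t$ from a distribution $Q_b$ that depends only on $b=\pi^\star(x_t)$. Given $\pi^\star$, this adversary is stochastic.

\paragraph{Expert advice.}
We need three properties of the advice.

\begin{definition}
An instance $(\D,\mu)$ is \emph{$k$-spread} if the following hold.
\begin{itemize}
\item[(S1)] For every context $x$ and arm $a\ne0$, we have $\Pr_{\pi\sim\mu}[\pi(x)=a]\le1/k$.
\item[(S2)] For every context $x$ there is a set $\Nb(x)$ of contexts with $\D(\Nb(x))\le Kk^{-5/2}$, such that for all $x'\notin\Nb(x)$ and all $a,a'\ne0$,
\[
\Pr_{\pi\sim\mu}[\pi(x)=a,\ \pi(x')=a']\le k^{-9/8}.
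\]
\item[(S3)] With probability at least $3/4$ over $\pi\sim\mu$, we have $\Pr_{x\sim\D}[\pi(x)\ne0]\ge\frac{K-1}{2k}$.
\end{itemize}
\end{definition}

For a power of two $k\ge K$, name the arms $1,\dots,K-1$ by the elements of a set $A\subseteq\F_k\setminus\{0\}$ of size $K-1$. The class $\mathcal P_k$ has context set $\F_k^3$ and one expert for each $\theta\in\F_k^3$:
\[
\pi_\theta(x)=\begin{cases}\langle\theta,x\rangle&\text{if }\langle\theta,x\rangle\in A,\\0&\text{otherwise.}\end{cases}
\]
Let $\mathcal P$ be the union of these classes over $k$. Its context set is the disjoint union of theirs, and each expert advises $0$ outside its own space.

\begin{lemma}\label{lem:field}
The uniform distributions over $x$ and $\theta$ form a $k$-spread instance for $\mathcal P_k$. The class $\mathcal P$ has Littlestone dimension at most $3$.
\end{lemma}
\begin{proof}
If $x\ne0$ then $\langle\theta,x\rangle$ is uniform, and on $x=0$ all experts advise $0$. This gives (S1). Every $\theta\ne0$ has $\Pr_x[\pi_\theta(x)\ne0]=(K-1)/k$, which gives (S3). Let $\Nb(x)=\{(a'/a)x:a,a'\in A\}$. It has at most $\min\{K^2,k\}\le K\sqrt k$ elements, so its probability is at most $Kk^{-5/2}$. Let $x'\notin\Nb(x)$. The probability in (S2) is $k^{-2}$ if $x,x'$ are linearly independent, and $0$ otherwise.

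For the dimension, consider a learner that records the equation $\langle\theta,x\rangle=a$ whenever it is told that $\pi(x)=a\ne0$. If a new context is in the span of the recorded ones, the learner computes the correct answer. Otherwise it predicts $0$. All recorded contexts lie in the space of the unknown expert, and each mistake increases their rank. So there are at most $3$ mistakes.
\end{proof}

In the class $\Lin_{K,d}$ of \emph{linear experts}, a context is a list of feature vectors $\phi_0,\dots,\phi_{K-1}\in\R^d$. The expert with parameter $v\in\R^d$ advises the smallest $a$ that maximizes $\langle v,\phi_a\rangle$. For $K=2$ these experts are halfspaces.

\begin{lemma}\label{lem:linear}
For every $k\ge24K$, the class $\Lin_{K,15}$, restricted to a subset of its contexts, has a $k$-spread instance.
\end{lemma}
\begin{proof}
Let $S^4$ be the unit sphere in $\R^5$. One coordinate of a uniform point of $S^4$ has density $\frac34(1-u^2)$, and two coordinates have joint density at most $\frac3{2\pi}<\frac12$. Choose $\delta\in(0,1)$ so that one coordinate lies in $(-\delta,\delta)$ with probability $1/k$. Then $1/k=\frac32\delta-\frac12\delta^3\ge\delta$.

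Identify $\R^{15}$ with the symmetric $5\times5$ matrices. A context is given by independent uniform points $z_1,\dots,z_{K-1}\in S^4$, with features $\phi_0=0$ and $\phi_a=z_az_a^\top$. The random expert has parameter $\delta^2I-\theta\theta^\top$, for a uniform $\theta\in S^4$. Arm $a\ne0$ has score $\delta^2-\langle\theta,z_a\rangle^2$, so it can be advised only if $|\langle\theta,z_a\rangle|<\delta$. This gives (S1). Every expert advises a nonzero arm with probability $1-(1-1/k)^{K-1}\ge\frac{K-1}{2k}$, which gives (S3).

Let $\rho=2k^{-7/8}$, and call $z,z'\in S^4$ \emph{close} if the angle $\varphi$ between them has $\sin\varphi<\rho$. Suppose that they are not close. In the plane that they span, the conditions $|\langle\theta,z\rangle|<\delta$ and $|\langle\theta,z'\rangle|<\delta$ define a parallelogram of area $4\delta^2/\sin\varphi$. Hence both hold with probability at most $2\delta^2/\rho\le k^{-9/8}$.

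For fixed $z$ and uniform $z'$, closeness means that $u=\langle z,z'\rangle$ satisfies $1-u^2<\rho^2$. This set of values has length at most $2\rho^2$, and the density on it is at most $\frac34\rho^2$. So its probability is at most $\frac32\rho^4=24k^{-7/2}$. Let $\Nb(x)$ consist of the contexts that have a point close to a point of $x$. Then $\D(\Nb(x))\le24K^2k^{-7/2}\le Kk^{-5/2}$, which gives (S2).
\end{proof}

\paragraph{Losses.}
For each variant we specify the distributions $Q_b$ and a number $B\ge3$.
\begin{itemize}
\item \emph{General} ($B=3$). The losses are independent. Arm $0$ has loss $\Ber(1/2)$. An arm $a\ne0$ has loss $\Ber(1/4)$ if $a=b$, and $\Ber(3/4)$ otherwise.
\item \emph{Classification} ($B=K\ge3$). With probability $2/5$ the label is $0$. With the remaining probability, it is $b$ if $b\ne0$, and a uniformly random nonzero arm if $b=0$.
\item \emph{Apple tasting} ($B=3$). The label is $b$ with probability $3/4$.
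\item \emph{Realizable} ($B=3$). Arm $0$ has loss $1$. An arm $a\ne0$ has loss $0$ if $a=b$, and an independent $\Ber(1/2)$ loss otherwise. We use this only with experts that never advise $0$.
\end{itemize}
In every variant, the feedback from arm $0$ has the same law for all $b$. Also, the expected loss of every arm other than $\pi^\star(x_t)$ exceeds that of $\pi^\star(x_t)$ by at least $1/10$. Therefore, if we put
\[
G_T=\E\,\big|\{t\le T:I_t\ne\pi^\star(x_t)\}\big|,
\]
where the expectation includes the draw of $\pi^\star$, then
\begin{equation}\label{eq:gap}
\text{some choice of $\pi^\star$ gives the learner expected regret at least } G_T/10.
\end{equation}

\section{The first hits come at the chance rate (Step 1)}\label{sec:1}
Fix a variant and a $k$-spread instance with $k\ge\max\{k_0,K/2\}$, where $k_0\ge128$ is a sufficiently large absolute constant. Put
\begin{equation}\label{eq:par}
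h=\max\Big\{\frac12,\ \frac{\log_Bk}{96}\Big\},\qquad m=\Big\lfloor\frac{kh}{32}\Big\rfloor,\qquad T_0=\Big\lfloor\frac{k^2h}K\Big\rfloor .
\end{equation}
By conditioning on its random seed, we may assume that the learner is deterministic.

Round $t$ is an \emph{exploration} if $I_t\ne0$, and $n_t$ is the number of explorations in the first $t$ rounds. An exploration is a \emph{hit} for $\pi$ if $\pi(x_t)=I_t$. In classification, an exploration that misses a nonzero advice also carries a little information. To account for this, define
\[
w_t(\pi)=\ind[I_t\ne0]\Big(\ind[\pi(x_t)=I_t]+\frac{\ind[\pi(x_t)\ne0]}{K-1}\Big),\qquad W_t(\pi)=\sum_{s\le t}w_s(\pi).
\]
Note that $0\le w_t\le2$.

Let $P_0$, with expectation $\E_0$, be the law of the game in which the contexts are drawn from $\D$ and all losses are drawn from $Q_0$. Let $\lambda_t(\pi)$ be the probability of the feedback seen in round $t$ under $Q_{\pi(x_t)}$, divided by its probability under $Q_0$. Then $L_t(\pi)=\prod_{s\le t}\lambda_s(\pi)$ is the density, with respect to $P_0$, of the learner's view of the first $t$ rounds when $\pi^\star=\pi$. Under $P_0$, the mean of $\lambda_t(\pi)$ given the past and $x_t$ is $1$.

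\begin{lemma}\label{lem:ratio}
We always have $\lambda_t\le B^{w_t}$ and $|\lambda_t-1|\le Bw_t$. If round $t$ is not a hit, then $\lambda_t\le e^{w_t}$.
\end{lemma}
\begin{proof}
For a hit, $w_t\ge1$ and $\lambda_t\in[0,B]$: the largest ratio is $3$ for general losses and apple tasting, $K-1$ for classification, and $2$ in the realizable variant. If there is no hit, then $\lambda_t=1$, except in classification when $I_t$ and $\pi(x_t)$ are distinct and nonzero. In that case $w_t=1/(K-1)$, and $\lambda_t$ is either $0$ or $1/(1-u)$, where $u=\frac35w_t\le\frac3{10}$. The claims follow from $Bw_t\ge1$ and $1/(1-u)\le1+w_t\le e^{w_t}$.
\end{proof}

Call round $t\le T_0$ \emph{early} if $n_{t-1}<m$ and $W_{t-1}(\pi^\star)<h$. The early rounds form an initial segment, and we write $\sigma$ for their number.

\begin{lemma}\label{lem:hits}
For every learner, $\E[W_\sigma(\pi^\star)]\le h/4$.
\end{lemma}
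\begin{proof}
For a context $x$ and an arm $a\ne0$, define
\[
Z_t(x,a)=k\,\E_{\pi\sim\mu}\big[L_t(\pi)\,\ind[W_t(\pi)<h]\,\ind[\pi(x)=a]\big],
\qquad Y_t=\max_{a\ne0}Z_{t-1}(x_t,a).
\]
The value $w_t(\pi)$ is determined by $\pi$, the first $t-1$ rounds, and $x_t$. The law of $x_t$ does not depend on $\pi^\star$. A change of measure therefore gives
\begin{align}
\E[W_\sigma(\pi^\star)]
&=\sum_{t\le T_0}\E_0\Big[\ind[n_{t-1}<m]\ \E_{\pi\sim\mu}\big[L_{t-1}(\pi)\,\ind[W_{t-1}(\pi)<h]\,w_t(\pi)\big]\Big]\notag\\
&\le\frac2k\sum_{t\le T_0}\E_0\big[\ind[n_{t-1}<m,\ I_t\ne0]\ Y_t\big].\label{eq:change}
\end{align}
At most $m$ of the indicators in \eqref{eq:change} are nonzero. So the rounds with $Y_t\le2$ contribute at most $4m/k\le h/8$. It remains to bound the contribution of the rounds with $Y_t>2$.

If $h=1/2$, then an expert with $W_t(\pi)<h$ has had no hit, and $L_t(\pi)\le e^{1/2}<2$ by Lemma~\ref{lem:ratio}. By (S1), $Y_t\le2$ always, and we are done. From now on $h>1/2$, so that $B^h=k^{1/96}$ and $B\le B^{2h}$. By Lemma~\ref{lem:ratio}, $L_t(\pi)\le B^h$ whenever $W_t(\pi)<h$. Hence $Y_t\le k^{1/96}$.

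Fix $x$ and $a\ne0$. Define
\begin{align*}
X_s&=k\,\E_{\pi\sim\mu}\big[L_{s-1}(\pi)\,(\lambda_s(\pi)-1)\,\ind[W_{s-1}(\pi)<h]\,\ind[\pi(x)=a]\big],\\
v_s&=k\,\E_{\pi\sim\mu}\big[w_s(\pi)\,\ind[W_{s-1}(\pi)<h]\,\ind[\pi(x)=a]\big].
\end{align*}
For each $\pi$, the quantity $1+\sum_{s\le t}L_{s-1}(\lambda_s-1)\ind[W_{s-1}<h]$ is the likelihood ratio stopped when $W$ first reaches $h$. It is nonnegative, and it equals $L_t$ if $W_t<h$. Together with (S1), this gives
\begin{equation}\label{eq:dom}
Z_t(x,a)\le1+\sum_{s\le t}X_s .
\end{equation}
Under $P_0$, given the past and $x_s$, the variable $X_s$ has mean zero and $v_s$ is determined. Moreover:
\begin{itemize}
\item $|X_s|\le B^{h+1}v_s\le k^{1/32}v_s$, by Lemma~\ref{lem:ratio}. In particular, $X_s=0$ if round $s$ is not an exploration.
\item $\sum_sv_s\le h+2$, by (S1) and because $\sum_sw_s\ind[W_{s-1}<h]\le h+2$ for every $\pi$.
\item $v_s\le2k^{-1/8}$ if $x\notin\Nb(x_s)$, by (S2).
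\end{itemize}
Thus $X_s'=X_s\ind[x\notin\Nb(x_s)]$ are martingale differences. Their absolute values have predictable bounds whose squares sum to at most
\[
V=k^{1/16}\cdot2k^{-1/8}\cdot(h+2)=2(h+2)k^{-1/16}.
\]
We apply the Azuma--Hoeffding inequality, whose proof allows predictable bounds. Since $h\le\ln k$, for large enough $k_0$ we get
\begin{equation}\label{eq:azuma}
P_0\Big[\sum_{s<t}X_s'>1\Big]\le e^{-1/(2V)}\le k^{-3}.
\end{equation}

The context $x_t$ is independent of the first $t-1$ rounds, so \eqref{eq:azuma} also holds with $x=x_t$. If $x_t$ lies outside $\Nb(x_s)$ for every earlier exploration $s$, then $X_s=X'_s$ for all $s<t$. If $n_{t-1}<m$, the union of those sets has probability at most $mKk^{-5/2}$. By \eqref{eq:dom} and a union bound over $a$,
\[
P_0[n_{t-1}<m,\ Y_t>2]\le mKk^{-5/2}+Kk^{-3}.
\]
Consequently, the rounds with $Y_t>2$ contribute to \eqref{eq:change} at most
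\[
\frac2k\cdot\frac{k^2h}K\cdot k^{1/96}\cdot\big(khKk^{-5/2}+Kk^{-3}\big)
=2hk^{1/96}\big(hk^{-1/2}+k^{-2}\big).
\]
For large enough $k_0$ this is at most $h/8$.
\end{proof}

\section{From hits to regret (Step 2)}\label{sec:2}
We keep the assumptions and parameters of Section~\ref{sec:1}.

\begin{lemma}\label{lem:one}
For every learner and every $T\ge1$, we have $G_T\ge2^{-10}\min\{kh,\ KT/k\}$.
\end{lemma}
\begin{proof}
First let $T=T_0$. Write $f(\pi)=\Pr_{x\sim\D}[\pi(x)\ne0]$. By Lemma~\ref{lem:hits}, the expected number of early hits for $\pi^\star$ is at most $h/4$. Every exploration that is not a hit is counted in $G_T$. So is every round with $\pi^\star(x_t)\ne0$ that is not a hit. Since $x_t$ is independent of $\pi^\star$ and the past, we obtain
\begin{equation}\label{eq:two}
G_{T_0}\ge\max\big\{\E[n_\sigma],\ \E[\sigma f(\pi^\star)]\big\}-h/4 .
\end{equation}
By Markov's inequality, $W_\sigma(\pi^\star)<h$ with probability at least $3/4$. In that case $n_\sigma=m$ or $\sigma=T_0$. Combining this with (S3), one of the two events
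\[
\{n_\sigma=m\},\qquad\Big\{\sigma=T_0\ \text{ and }\ f(\pi^\star)\ge\frac{K-1}{2k}\Big\}
\]
has probability at least $1/4$. Both quantities rounded down in \eqref{eq:par} are at least $1$, so $m\ge kh/64$ and $T_0\frac{K-1}{2k}\ge kh/8$. Now \eqref{eq:two} gives $G_{T_0}\ge kh/256-h/4\ge kh/512$.

For $T>T_0$ we count only the first $T_0$ rounds. For $T<T_0$, restart the learner every $T$ rounds, with the same $\pi^\star$. Each run contributes $G_T$ in expectation, and at most $2T_0/T$ runs cover $T_0$ rounds. Hence $G_T\ge\frac T{2T_0}\cdot\frac{kh}{512}\ge2^{-10}KT/k$.
\end{proof}

For a class $\Pi$ and an integer $D\ge1$, let $\Pi^D$ be the class on $[D]\times\X$ whose experts are the tuples $(\pi_1,\dots,\pi_D)$, advising $\pi_i(x)$ on the context $(i,x)$. Its Littlestone dimension is at most $D$ times that of $\Pi$, since one can run a separate learner for each $i$. In the \emph{$D$-fold product} of an instance, the experts $\pi_i^\star\sim\mu$ are independent, and a context consists of a uniform index $i$ and an independent $x\sim\D$.

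\begin{lemma}\label{lem:many}
In the $D$-fold product, for every learner and every $T\ge D$,
\[
G_T\ge2^{-12}\min\{Dkh,\ KT/k\}.
\]
\end{lemma}
\begin{proof}
Fix $i$. Condition on the sequence of indices, and on the special experts, contexts and losses of all other copies. What remains is a learner for the original instance, whose horizon $T_i$ is the number of rounds with index $i$. The variable $T_i$ is binomial with mean $T/D$, so with probability at least $1/2$ it is at least $\lfloor T/D\rfloor\ge T/(2D)$. By Lemma~\ref{lem:one}, copy $i$ contributes at least $2^{-11}\min\{kh,KT/(2Dk)\}$. Summing over $i$ proves the lemma.
\end{proof}

\section{Upper bounds (Step 3)}\label{sec:3}
We use two known results. The second follows by integrating the high-probability bound for $\EXP$ with implicit exploration.

\begin{lemma}[\cite{bps,dh}]\label{lem:cover}
Let $\Pi$ have Littlestone dimension at most $d\le T$. There are at most $\sum_{j\le d}\binom TjK^j\le(eKT/d)^d$ rules, each giving advice in round $t$ as a function of $x_1,\dots,x_t$, such that on every sequence of $T$ contexts, every $\pi\in\Pi$ agrees with one of the rules in all rounds.
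\end{lemma}

\begin{lemma}[\cite{neu}; see also \cite{bllrs}]\label{lem:exp4}
For $N\ge2$ experts, there is a learner with expected regret $O(\sqrt{KT\ln N})$ against every adaptive adversary.
\end{lemma}

For classification we need a better bound. The algorithm below is $\EXP$ \cite{auer} with its learning rate multiplied by $\frac12\ln K$. The gain parallels the realizable mistake bound $\Theta(K\log_KN)$ of \cite{fhmm}.

\begin{lemma}\label{lem:class}
In classification with $N\ge2$ experts, there is a learner with expected regret at most $4\sqrt{KT\log_KN}$ against every oblivious adversary.
\end{lemma}
\begin{proof}
Let $\gamma=\sqrt{K\log_KN/T}$. If $\gamma>1/2$, the claimed bound exceeds $T$, so assume $\gamma\le1/2$. Put $\eta=\frac{\gamma\ln K}{2K}$. Every expert starts with weight $1$. In round $t$, let $\Phi_t$ be the total weight, and let $p_t(a)$ be the fraction of it that advises $a$. The learner draws $I_t$ from $q_t=(1-\gamma)p_t+\gamma/K$. If $I_t$ is correct, it multiplies the weights of the experts that advised $I_t$ by $\exp(\eta/q_t(I_t))$. Otherwise it changes nothing.

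Condition on the past, and write $p=p_t(y_t)$, $q=q_t(y_t)$ and $g=\eta/q$. Then $g\le\frac12\ln K$, so $e^g-1\le g+\frac12g^2\sqrt K$. Also $p\le2q$ and $p\le q+\gamma$. Therefore
\[
\E\Big[\ln\frac{\Phi_{t+1}}{\Phi_t}\Big]\le qp(e^g-1)\le\eta p+\frac{\eta^2p\sqrt K}{2q}\le\eta\big(q+\gamma+\eta\sqrt K\big)\le\eta(q+2\gamma).
\]
Let the best expert be correct in $C$ rounds. This expert is fixed in advance, and the logarithm of its final weight has expectation $\eta C$. Hence
\[
\eta C\le\E[\ln\Phi_{T+1}]\le\ln N+\eta\,\E\sum_tq_t(y_t)+2\eta\gamma T .
\]
The regret $C-\E\sum_tq_t(y_t)$ is thus at most $\frac{2K\log_KN}\gamma+2\gamma T=4\sqrt{KT\log_KN}$.
\end{proof}

Linear experts have infinite Littlestone dimension. For them we use the following argument of \cite{bllrs}, which we repeat for $K$ arms.

\begin{lemma}[\cite{bllrs}]\label{lem:growth}
Suppose that $\Pi$ induces at most $\Gamma\ge2$ advice sequences on any $T$ contexts. Then $\Riid_T(\Pi)=O(\sqrt{KT\ln\Gamma})$.
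\end{lemma}
\begin{proof}
Let $n=\lceil\sqrt{T\ln\Gamma}\rceil$; we may assume that $n<T$. Pull arbitrary arms for $n$ rounds. Choose one representative expert for each advice sequence on these rounds, and run the learner of Lemma~\ref{lem:exp4} on the representatives. Given the multiset of all $T$ contexts, their order is uniform. So two experts that differ on $r$ of them agree on the first $n$ with probability at most $e^{-rn/T}$. By a union bound over $\Gamma^2$ pairs, the largest number of disagreements between an expert and its representative has expectation $O((T/n)\ln\Gamma)$. Each of the three costs is $O(\sqrt{KT\ln\Gamma})$.
\end{proof}

\section{Concluding the minimax rates (Step 4)}\label{sec:4}

\begin{theorem}\label{thm:main}
Let $K\ge2$ and $d\ge3$. There is a class $\Pi_{K,d}$ of Littlestone dimension at most $d$ such that the following hold for every $T\ge Kd$ and every class $\Pi$ of Littlestone dimension at most $d$.
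\begin{enumerate}
\item For general losses, and for apple tasting when $K=2$,
\[
\Riid_T(\Pi_{K,d})=\Omega(r)\quad\text{and}\quad\Rad_T(\Pi)=O(r),\qquad\text{where } r=\min\big\{T,\sqrt{KdT\ln(T/d)}\big\}.
\]
\item For classification with $K\ge3$,
\[
\Riid_T(\Pi_{K,d})=\Omega(r)\quad\text{and}\quad\Robl_T(\Pi)=O(r),\qquad\text{where } r=\sqrt{KdT\log_K(T/d)}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Write $u=T/d\ge K$. We begin with the upper bounds. The number $N$ of rules in Lemma~\ref{lem:cover} satisfies $\ln N\le d\ln(eKu)=O(d\ln u)$. Apply Lemma~\ref{lem:exp4} or Lemma~\ref{lem:class} to these rules. Apple tasting reduces to general losses by setting $\ell_t(0)=1/2$ and $\ell_t(1)=1-y_t$. The learner then knows the loss of the arm it pulls, and the regret is exactly halved.

For the lower bounds, let $D=\lfloor d/3\rfloor$ and $\Pi_{K,d}=\mathcal P^D$. By Lemma~\ref{lem:field}, its dimension is at most $d$. Put $\Lambda=\log_Bu$, and let $k$ be the smallest power of two with
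\[
k\ge\max\big\{k_0,\ 24K,\ \sqrt{Ku/\Lambda}\big\}.
\]
Since $\Lambda\le\ln u\le\sqrt u$, we have $k\ge u^{1/4}$, and so $h\ge\Lambda/384$. Thus $kh=\Omega(\sqrt{Ku\Lambda})$. Also $k=O(\max\{K,\sqrt{Ku/\Lambda}\})$, so $Ku/k=\Omega(\min\{u,\sqrt{Ku\Lambda}\})$. Apply Lemma~\ref{lem:many} to the instance of Lemma~\ref{lem:field}. By \eqref{eq:gap},
\[
\Riid_T(\Pi_{K,d})=\Omega\big(d\min\{kh,\ Ku/k\}\big)=\Omega\big(\min\{T,\ \sqrt{KdT\log_B(T/d)}\}\big).
\]
Taking $B=3$ proves the first part. For the second part $B=K$, and the minimum equals its second term, because $u/\ln u\ge K/\ln K$ when $u\ge K\ge3$.
\end{proof}

The Natarajan dimension is the standard multiclass analogue of the VC dimension, and equals it when $K=2$.

\begin{theorem}\label{thm:linear}
Let $K\ge2$, $d\ge15$ and $T\ge Kd$. For general losses,
\[
\Riid_T(\Lin_{K,d})=\Theta\big(\min\{T,\sqrt{KdT\ln(T/d)}\}\big).
\]
For every $d\ge3$, the same expression gives the worst case of $\Riid_T$ over classes of Natarajan dimension at most $d$.
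\end{theorem}
\begin{proof}
The class $\Lin_{K,d}$ contains a copy of $(\Lin_{K,15})^D$ for $D=\lfloor d/15\rfloor$: place the features of copy $i$ in the $i$-th block of $15$ coordinates. So the lower bound follows as in Theorem~\ref{thm:main}, with Lemma~\ref{lem:linear} in place of Lemma~\ref{lem:field}. The Natarajan dimension is at most the Littlestone dimension, so $\Pi_{K,d}$ gives the second lower bound.

For the upper bounds, apply Lemma~\ref{lem:growth} with $\Gamma=(eK^2T/d)^d$. The advice of a linear expert on $T$ contexts is determined by the signs of $M=T\binom K2$ linear forms on $\R^d$, and these have at most $\sum_{j\le d}2^j\binom Mj\le\Gamma$ sign patterns. A class of Natarajan dimension $d$ induces at most $\sum_{j\le d}\binom Tj\binom K2^j\le\Gamma$ advice sequences \cite{hl}.
\end{proof}

\begin{theorem}\label{thm:real}
Let $K\ge2$ and $d\ge3$. In the realizable variant, the optimal expected number of mistakes for the worst class of Littlestone dimension at most $d$ is $\Theta(Kd\log K)$. The lower bound holds for randomized learners and oblivious adversaries.
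\end{theorem}
\begin{proof}
The upper bound is due to \cite{dh}. If $K\le2k_0$, a random branch of a shattered tree forces $d/2$ mistakes in expectation, which suffices. Otherwise, let $k$ be the largest power of two below $K$, so that $k\ge\max\{k_0,K/2\}$. Name $k$ of the nonzero arms by all the elements of $\F_k$. For $\theta\in\F_k^3$ and $x\in\F_k^3\setminus\{0\}$, let expert $\theta$ advise the arm named $\langle\theta,x\rangle$. No expert advises arm $0$. The rank argument of Lemma~\ref{lem:field} shows that the dimension is at most $3$.

With uniform $\theta$ and $x$, this instance is $k$-spread. Properties (S1) and (S3) are immediate. For (S2), take $\Nb(x)$ to be the multiples of $x$, whose probability is at most $k^{-2}\le Kk^{-5/2}$. Lemma~\ref{lem:many} with $D=\lfloor d/3\rfloor$ and large $T$ gives $G_T=\Omega(Kd\log K)$. The special expert has loss $0$, so \eqref{eq:gap} completes the proof.
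\end{proof}

For larger classes the failure of chaining costs a power of $T$. Let $\mathcal C(\delta)$ be the covering number of a class in the metric $\Pr_{x\sim\D}[\pi(x)\ne\pi'(x)]$. If $\ln\mathcal C(\delta)=O(\delta^{-\rho})$ with $\rho<1$, then Dudley's integral $\int_0^1\sqrt{\ln\mathcal C(\varepsilon^2)}\,d\varepsilon$ converges, and a chaining bound would give regret $O(\sqrt T)$. In fact the single-scale rate $\inf_\delta\{\delta T+\sqrt{T\ln\mathcal C(\delta)}\}$ cannot be improved. Lower bounds of a similar form, up to logarithmic factors, appear in \cite{frsx}.

\begin{corollary}
For every $\rho\in(0,1)$ there are a distribution $\D$ and a two-arm class with $\ln\mathcal C(\delta)=O(\delta^{-\rho})$, for which stochastic adversaries with context distribution $\D$ force regret $\Omega(T^{(1+\rho)/(2+\rho)})$ as $T\to\infty$. The constants depend on $\rho$.
\end{corollary}
\begin{proof}
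For each power of two $k\ge k_0$, let $D_k=\lceil k^\rho/\ln k\rceil$, and take the $D_k$-fold product of the instance for $\mathcal P_k$. A context consists of an independent context for each $k$. The class is the union of the classes $\mathcal P_k^{D_k}$, each reading its own coordinate. The $k$-th class has $k^{3D_k}=\exp(O(k^\rho))$ experts, all within distance $1/k$ of the expert that always advises $0$. So that expert and the classes with $k<1/\delta$ form a $\delta$-cover of the required size. By Lemma~\ref{lem:many} and \eqref{eq:gap}, the regret is $\Omega(\min\{k^{1+\rho},T/k\})$ whenever $T\ge D_k$. Take $k=\Theta(T^{1/(2+\rho)})$.
\end{proof}

\section{All classes against an adaptive adversary (Step 5)}\label{sec:5}
In this section the losses are general. A class \emph{contains a star with $s$ arms} if there are contexts $z_1,z_2,\dots$, an arm $c$, and a set $A$ of $s$ other arms with the following property. For every $i\ge1$ and $a\in A$, some expert $\pi_{i,a}$ advises $a$ on $z_i$ and $c$ on every other $z_j$. The next lemma is a multiclass form of the Ramsey argument in \cite{lkfs}.

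\begin{lemma}\label{lem:ramsey}
An infinite class of finite Littlestone dimension contains a star with one arm.
\end{lemma}
\begin{proof}
Let $V_0=\Pi$. Given an infinite set $V_{i-1}$, choose a context $z_i$ on which its experts do not all agree. Choose an arm $c_i$ such that $V_i=\{\pi\in V_{i-1}:\pi(z_i)=c_i\}$ is infinite, and choose $\pi_i\in V_{i-1}\setminus V_i$. Color each pair $i<j$ by $(c_i,\pi_i(z_i),\pi_i(z_j))$, and pass to an infinite monochromatic subsequence. There are then arms $a\ne c$ and $e$ such that $\pi_i(z_j)$ equals $c$, $a$ or $e$ when $j<i$, $j=i$ or $j>i$, respectively. If $e\ne c$, the odd-numbered experts act as thresholds on the even-numbered contexts, and binary search gives shattered trees of every depth. So $e=c$.
\end{proof}

The adversary below withdraws an advantage once the learner has looked at it. This device has been used for dynamic regret, for example in \cite{qw}.

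\begin{lemma}\label{lem:star}
If $\Pi$ contains a star with $s$ arms, then $\Rad_T(\Pi)=\Omega(\min\{T,\sqrt{sT\ln T}\})$ for all $T\ge2$.
\end{lemma}
\begin{proof}
Let $k=ns\ge256$ be a multiple of $s$. In this proof put $h=\lfloor\frac14\log_3k\rfloor\ge1$ and $T_0=nkh$. We first show that $\Rad_{T_0}(\Pi)\ge kh/32$. We use a random adversary, and may assume that the learner is deterministic.

There are $n$ blocks of $kh$ rounds, and block $i$ shows the context $z_i$. Each of the $k$ pairs $(i,a)\in[n]\times A$ is independently \emph{special} with probability $k^{-1/2}$. Arm $c$ always has loss $1/2$, and arms outside $A\cup\{c\}$ have loss $1$. In block $i$, an arm $a\in A$ has a fresh $\Ber(1/4)$ loss if $(i,a)$ is special and $a$ has so far been pulled fewer than $h$ times in the block. Otherwise it has a fresh $\Ber(3/4)$ loss.

We measure total losses relative to $T_0/2$, which is the loss of the experts $\pi_{n+1,a}$. Let $M$ be the number of pulls of arms in $A$. Each such pull costs $1/4$ in expectation, except for at most $h$ pulls per special pair, which cost $-1/4$. So the learner's expected relative loss is at least $\frac14\E[M]-\frac12\sqrt k\,h$.

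Now condition on the learner's entire view, and suppose that $M<kh/2$. Call a pair \emph{light} if it was pulled fewer than $h$ times. More than $k/2$ pairs are light. The likelihood of the view is a product over the pairs, so the pairs are still special independently of each other. For a light pair, the likelihood ratio in favor of being special is at least $3^{-h}\ge k^{-1/4}$. Its posterior probability of being special is therefore at least $k^{-3/4}$. Hence some light pair is special with probability at least $1-\exp(-k^{1/4}/2)\ge1/2$.

Condition also on the set of special pairs, and let $(i,a)$ be the first light special pair. More than $kh-h$ losses of arm $a$ in block $i$ were not observed, and each has conditional mean $1/4$. So the expected relative loss of $\pi_{i,a}$ is at most $-\frac14(kh-h)+\frac h2\le-\frac{kh}8$. In all other cases we compare with an expert of relative loss $0$. The regret is thus at least
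\[
\frac{kh}8\Pr\Big[M\ge\frac{kh}2\Big]+\frac{kh}{16}\Pr\Big[M<\frac{kh}2\Big]-\frac{\sqrt k\,h}2\ \ge\ \frac{kh}{32}.
\]

The function $T\mapsto\Rad_T(\Pi)$ is nondecreasing, since the adversary can append zero losses. It is subadditive, since the learner can restart. As in Lemma~\ref{lem:one}, it follows that $\Rad_T(\Pi)\ge\frac1{64}\min\{kh,sT/k\}$ for all $T$. Let $k$ be the smallest multiple of $s$ that is at least $\max\{256,\sqrt{sT/\ln T}\}$. Then $k\ge T^{1/4}$, so $kh=\Omega(\sqrt{sT\ln T})$. Also $k=O(\max\{s,\sqrt{sT/\ln T}\})$, so $sT/k=\Omega(\min\{T,\sqrt{sT\ln T}\})$.
\end{proof}

\begin{theorem}\label{thm:tri}
Let $\Pi$ be any class with at least two experts. As $T\to\infty$, with constants that depend on $\Pi$ and $K$,
\[
\Rad_T(\Pi)=\begin{cases}
\Theta(\sqrt T)&\text{if $\Pi$ is finite,}\\
\Theta(\sqrt{T\log T})&\text{if $\Pi$ is infinite and has finite Littlestone dimension,}\\
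\Theta(T)&\text{otherwise.}
\end{cases}
\]
Moreover, for all $K\ge2$, $d\ge1$ and $T\ge Kd$, the worst case of $\Rad_T$ over classes of Littlestone dimension at most $d$ is $\Theta(\min\{T,\sqrt{KdT\ln(T/d)}\})$, with absolute constants.
\end{theorem}
\begin{proof}
For a finite class, the upper bound is Lemma~\ref{lem:exp4}. For the lower bound, repeat a context on which two experts differ, and use independent $\Ber(1/2)$ losses. For an infinite class of finite dimension, the upper bound follows from Lemmas~\ref{lem:cover} and~\ref{lem:exp4}, and the lower bound from Lemmas~\ref{lem:ramsey} and~\ref{lem:star}. If the dimension is infinite, follow a random branch of a shattered tree of depth $T$, giving loss $0$ to the arm on the branch and loss $1$ to the others. This forces regret $T/2$.

For the last claim, Theorem~\ref{thm:main} covers $d\ge3$, and the proof of its upper bound works for every $d\ge1$. For the lower bound when $d\le2$, apply Lemma~\ref{lem:star} to the class that consists of a star with $K-1$ arms. Its dimension is $1$, because a learner that predicts $c$ identifies the expert at its first mistake.
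\end{proof}

\section{Future work}\label{sec:future}
Against stochastic and oblivious adversaries, our bounds do not cover Littlestone dimensions $1$ and $2$, or linear experts in fewer than $15$ dimensions. More generally, we do not know which infinite classes admit regret $O(\sqrt T)$ against these adversaries. Having $k$-spread instances for arbitrarily large $k$ rules it out, and it would be interesting to find a weaker condition that is also necessary. Finally, Lemma~\ref{lem:class} needs a comparator that is fixed in advance, so the exact dependence on $K$ for classification against an adaptive adversary remains open.

\begin{thebibliography}{99}
\bibitem{alon} N.~Alon, O.~Ben-Eliezer, Y.~Dagan, S.~Moran, M.~Naor, and E.~Yogev. Adversarial laws of large numbers and optimal regret in online classification. In \emph{STOC}, 2021.
\bibitem{ab} S.~Ashkezari and S.~Ben-David. Optimal multiclass online regret with arbitrary label spaces. arXiv:2610.32339, 2026.
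\bibitem{auer} P.~Auer, N.~Cesa-Bianchi, Y.~Freund, and R.~E. Schapire. The nonstochastic multiarmed bandit problem. \emph{SIAM Journal on Computing}, 32(1):48--77, 2002.
\bibitem{bps} S.~Ben-David, D.~P\'al, and S.~Shalev-Shwartz. Agnostic online learning. In \emph{COLT}, 2009.
\bibitem{bllrs} A.~Beygelzimer, J.~Langford, L.~Li, L.~Reyzin, and R.~E. Schapire. Contextual bandit algorithms with supervised learning guarantees. In \emph{AISTATS}, 2011.
\bibitem{cim} Z.~Chase, S.~Ito, and I.~Mehalel. A tight lower bound for non-stochastic multi-armed bandits with expert advice. arXiv:2511.00257, 2025.
\bibitem{chz} H.~Chen, Y.~He, and C.~Zhang. On interpolating experts and multi-armed bandits. In \emph{ICML}, 2024.
\bibitem{dh} A.~Daniely and T.~Helbertal. The price of bandit information in multiclass online classification. In \emph{COLT}, 2013.
\bibitem{dsbs} A.~Daniely, S.~Sabato, S.~Ben-David, and S.~Shalev-Shwartz. Multiclass learnability and the ERM principle. In \emph{COLT}, 2011.
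\bibitem{erez} L.~Erez, A.~Cohen, T.~Koren, Y.~Mansour, and S.~Moran. The real price of bandit information in multiclass classification. In \emph{COLT}, 2024.
\bibitem{fhmm} Y.~Filmus, S.~Hanneke, I.~Mehalel, and S.~Moran. Bandit-feedback online multiclass classification: Variants and tradeoffs. In \emph{NeurIPS}, 2024.
\bibitem{frsx} D.~J. Foster, A.~Rakhlin, D.~Simchi-Levi, and Y.~Xu. Instance-dependent complexity of contextual bandits and reinforcement learning: A disagreement-based perspective. In \emph{COLT}, 2021.
\bibitem{geneson} J.~Geneson. A note on the price of bandit feedback for mistake-bounded online learning. \emph{Theoretical Computer Science}, 2021.
\bibitem{hl} D.~Haussler and P.~M. Long. A generalization of Sauer's lemma. \emph{Journal of Combinatorial Theory, Series A}, 71(2):219--240, 1995.
\bibitem{apple} D.~P. Helmbold, N.~Littlestone, and P.~M. Long. Apple tasting. \emph{Information and Computation}, 161(2):85--139, 2000.
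\bibitem{ito} S.~Ito. On the minimax regret for contextual linear bandits and multi-armed bandits with expert advice. In \emph{NeurIPS}, 2024.
\bibitem{kale} S.~Kale. Multiarmed bandits with limited expert advice. In \emph{COLT}, 2014.
\bibitem{kpw} J.~Koml\'os, J.~Pach, and G.~Woeginger. Almost tight bounds for $\varepsilon$-nets. \emph{Discrete \& Computational Geometry}, 7:163--173, 1992.
\bibitem{lkfs} G.~Li, P.~Kamath, D.~J. Foster, and N.~Srebro. Understanding the eluder dimension. In \emph{NeurIPS}, 2022.
\bibitem{lwz} Y.~Li, Y.~Wang, and Y.~Zhou. Nearly minimax-optimal regret for linearly parameterized bandits. In \emph{COLT}, 2019.
\bibitem{littlestone} N.~Littlestone. Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. \emph{Machine Learning}, 2:285--318, 1988.
\bibitem{long} P.~M. Long. New bounds on the price of bandit feedback for mistake-bounded online multiclass learning. In \emph{ALT}, 2017.
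\bibitem{neu} G.~Neu. Explore no more: Improved high-probability regret bounds for non-stochastic bandits. In \emph{NeurIPS}, 2015.
\bibitem{qw} J.~Qian and C.-Y. Wei. Achieving optimal static and dynamic regret simultaneously in bandits with deterministic losses. arXiv:2602.07418, 2026.
\bibitem{rrsmt} A.~Raman, V.~Raman, U.~Subedi, I.~Mehalel, and A.~Tewari. Multiclass online learnability under bandit feedback. In \emph{ALT}, 2024.
\bibitem{rsrt} V.~Raman, U.~Subedi, A.~Raman, and A.~Tewari. Apple tasting: Combinatorial dimensions and minimax rates. In \emph{COLT}, 2024.
\bibitem{sl} Y.~Seldin and G.~Lugosi. A lower bound for multi-armed bandits with expert advice. In \emph{European Workshop on Reinforcement Learning}, 2016.
\end{thebibliography}

\end{document}
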